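# Measuring the Power of Randomization in Auditing the Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the accuracy of a privacy audit depends on the number of random bits used to choose its canaries. We study audits that fix their $n$ datasets in advance from an $r$-bit seed and whose confidence statement is valid for every mechanism. First, for the $d$-dimensional Gaussian mechanism at a fixed noise level, $\delta$ and confidence, the smallest possible gap between the true and the certified $\varepsilon$ is

$$\Theta\left(\frac{1}{\sqrt{n\min\{d,\,1+r+\log n\}}}+\frac1n\right).$$

In high dimension, deterministic canaries therefore beat the $1/\sqrt n$ barrier by a factor of order exactly $\sqrt{\log n}$, and a polynomial improvement takes polynomially many random bits. Second, the lower bound $\Omega(1/\sqrt{n(1+r+\log n)})$ holds for every adaptive composition of Gaussian queries without secret subsampling, including full-batch private gradient descent with any loss. The proof builds a more private mechanism that imitates the audited one by nonlinear filtering. Third, for audits of Gaussian differential privacy in dimension at least $n2^r$, we find the exact leading constant for deterministic audits and for one-run audits.

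## 1 Introduction

A differential privacy (DP) guarantee [1] can fail through an error in a proof or in an implementation. An audit checks the guarantee by running the algorithm on datasets that contain specially chosen records, called canaries, and reporting a lower confidence bound on $\varepsilon$ [2, 3]. Each run may mean training a model. The standard audit uses one fixed canary, and its error after $n$ runs is of order $1/\sqrt n$.

Pillutla et al. [4] showed how to do better. They insert $K$ fresh random canaries in every run and reuse each model for $K$ tests. When the tests are weakly correlated, their $\ell$th-order confidence intervals have width $n^{-(2\ell-1)/(2\ell)}$. They also argue informally that the randomness is essential: with fixed canaries, one must either give up the variance reduction or pay for group privacy.

That argument considers particular designs. It leaves open whether some other deterministic design works, and how much randomness is really needed. The question also applies to canaries that are published in advance or expanded from a short seed. We answer it for the Gaussian mechanism, the test case of [4].

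**Contributions.** Consider audits that choose all $n$ datasets from $r$ random bits before seeing any output, and that are valid for every mechanism. The noise level, $\delta$ and the confidence are fixed.

1. **The value of a random bit.** For the Gaussian mechanism, the optimal gap is of order $1/\sqrt{nK^\star}+1/n$, where $K^\star=\min\{d,1+r+\log_2 n\}$ (Theorem 3). Until the dimension or the $1/n$ term takes over, a random bit is worth one canary in every run, up to constants.

2. **A lower bound for private training.** For any adaptive composition of Gaussian queries, we construct a more private mechanism that is hard to tell apart from it on a given list of datasets (Theorem 4). The resulting bound does not depend on the dimension or the number of canaries (Theorem 5). It does not cover secret subsampling.

3. **Audits with little or no randomness.** Deterministic canaries achieve a gap of $O(1/\sqrt{n\log n})$ when $d\ge\log_2 n$, with no group privacy cost (Proposition 6). The informal claim of [4] is thus right only up to a logarithm. If the auditor may choose datasets in two rounds, no random bits are needed to reach the optimal rate (Proposition 7).

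4. **Sharp constants.** For Gaussian DP and $d\ge n2^r$, our lower bound is asymptotically exact both when $r=0$ and when $n=1$ (Theorem 8).

## 2 Background

Datasets are finite multisets of records. Two datasets are neighbors if one is obtained from the other by adding a record. Let $\Phi$ be the standard normal distribution function and $\phi$ its density. For $a\ge0$, put $\Psi_a(p)=\Phi(\Phi^{-1}(p)+a)$, an increasing concave function of $p$.

**Definition 1 (Privacy [1, 5]).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(\mathcal M(D')\in R)\le e^\varepsilon\,\mathbb P(\mathcal M(D)\in R)+\delta$$
for all neighbors $D,D'$, in either order, and all events $R$. It is $\mu$-Gaussian DP ($\mu$-GDP) if the same holds with right side $\Psi_\mu(\mathbb P(\mathcal M(D)\in R))$, for all events $R$ and also for randomized tests.

**Gaussian Algorithms.** An *adaptive Gaussian algorithm* computes
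$$y_t=q_t(D;y_{<t})+\sigma\xi_t,\qquad t=1,\dots,T,$$
and releases a function of $(y_1,\dots,y_T)$. The $\xi_t$ are independent $\mathcal N(0,I_d)$ vectors, and each $q_t(\,\cdot\,;y_{<t})$ has $\ell_2$ sensitivity at most one. Full-batch gradient descent with clipping and Gaussian noise is an example, whether or not it releases its iterates.

We use three standard facts [5].

- Such an algorithm is $\mu$-GDP with $\mu=\sqrt T/\sigma$. This remains true with randomized post-processing between steps.
- A $\mu$-GDP mechanism satisfies the bound with $\Psi_{k\mu}$ for datasets at distance $k$.
- A $\mu$-GDP mechanism is $(\varepsilon,\delta_\mu(\varepsilon))$-DP for every $\varepsilon\ge0$, where
$$\delta_\mu(\varepsilon)=\Phi(-\varepsilon/\mu+\mu/2)-e^\varepsilon\Phi(-\varepsilon/\mu-\mu/2).$$

Throughout, we fix $\mu>0$ and $0<\delta<\delta_\mu(0)$, and let $\varepsilon>0$ solve $\delta_\mu(\varepsilon)=\delta$. We call $\mu$ and $\varepsilon$ the *accounted* parameters.

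The *Gaussian mechanism* is the case $T=1$ with the sum query $q(D)=\sum_{z\in D}z$ on the unit ball of $\mathbb R^d$. For it, the accounted parameters are the true ones [6].

**Audits with a Seed.** Fix $\beta\in(0,1/2)$ and put $z_\beta=\Phi^{-1}(1-\beta)$.

**Definition 2 (Audit).** An *$(n,r)$-audit* draws a uniform seed $\omega\in\{0,1\}^r$ and forms arbitrary datasets $D_1(\omega),\dots,D_n(\omega)$. It runs the mechanism independently on each one. It then computes $\hat\varepsilon\ge0$ from the seed and the outputs, possibly with further coins.

- The audit is *valid* if $\mathbb P(\hat\varepsilon>\varepsilon_0)\le\beta$ for every $\varepsilon_0$ and every $(\varepsilon_0,\delta)$-DP mechanism with the given input and output spaces.
- It has *gap $g$* on a Gaussian algorithm if $\mathbb P(\hat\varepsilon\ge\varepsilon-g)\ge1-\beta$ when run on that algorithm.

Let $g_{\rm DP}(n,r)$ be the infimum of the gaps of valid $(n,r)$-audits. Define $g_{\rm GDP}(n,r)$ in the same way for lower confidence bounds $\hat\mu$ on the GDP parameter.

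An audit may be tuned to the algorithm under study, but its validity may not depend on that algorithm. Deterministic canaries are the case $r=0$.

**Notation.** Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $(\mu,\delta,\beta)$. In our audits, $D$ is any fixed base dataset and $e_1,\dots,e_d$ is the standard basis.

**Related Work.** Audits with many canaries [4, 7, 8] spend at least one random bit per canary per run. Known limitations of one-run audits concern guessing games and interference between canaries [9, 10]. We know of no earlier bound on the randomness an auditor needs. The closest technical precedent is sample amplification [11, 12]. Appendix A gives details and credits the tools we use.

## 3 The Power of $r$ Random Bits

Our main result gives the optimal gap for all values of $n$, $r$ and $d$.

**Theorem 3.** *Let $n,d\ge1$, $r\ge0$ and $K^\star=\min\{d,\,1+r+\log_2n\}$. For the Gaussian mechanism in dimension $d$,*
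$$g_{\rm DP}(n,r)=\Theta\left(\frac1{\sqrt{nK^\star}}+\frac1n\right).$$

For example, fix $\ell\ge2$. To turn the width $n^{-(2\ell-1)/(2\ell)}$ of [4] into a gap of the same order, an audit needs $\Omega(n^{(\ell-1)/\ell})$ random bits, whatever its canaries, tests and intervals. When $d\ge n^{(\ell-1)/\ell}$, that many bits suffice *for all runs together*. The recipe of [4] draws that many fresh canaries in each run.

The lower bound is developed in §3.1 and the matching audit in §3.2.

### 3.1 From a Short Seed to an Impostor

An $(n,r)$-audit only ever submits datasets from a list of at most $n2^r$. We use this list to build an *impostor*, a mechanism that is more private on all datasets and nearly unchanged on the list.

The impostor shrinks each true query answer by a factor $1-\gamma$, which improves privacy. It then reveals its noisy answer gradually, in continuous time. At each instant it replaces the missing fraction $\gamma$ of the signal by its posterior mean over the list, given what has been revealed so far. This is post-processing, so it costs no privacy. The substitution is visible only while the posterior mean is wrong, and the accumulated error is bounded by the entropy of the list.

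**Theorem 4.** *Let $\mathcal A$ be an adaptive Gaussian algorithm with accounted parameter $\mu$. Let $\pi$ be a distribution with finite support $\mathcal S$ on datasets, and let $\gamma\in(0,1)$. There is a mechanism $\mathcal M$, defined and $(1-\gamma)\mu$-GDP on all datasets, with the following property.*

*Take any $D_1,\dots,D_n\in\mathcal S$ and any $h\ge\sum_i\ln(1/\pi(D_i))$. Let $P$ and $Q$ be the laws of the $n$ outputs under $\mathcal A$ and $\mathcal M$. Then*
$$\mathrm{KL}(P\|Q)\le\gamma^2h.\tag{1}$$
*Moreover, for every possibly randomized event $E$ and every $v>0$,*
$$P(E)\le\Psi_{\gamma\sqrt v}\big(Q(E)\big)+\Phi\left(\frac{h-v/2}{\sqrt v}\right).\tag{2}$$

The factor $\gamma^2$ is what makes the bound tight. A divergence of order $\gamma h$ would only give a gap of order $1/(n(r+\log n))$.

**Theorem 5.** *For every adaptive Gaussian algorithm, with gaps measured from its accounted parameters:*

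*(a)* $g_{\rm DP}(n,r)=\Omega\big(1/\sqrt{n(1+r+\log_2n)}\big)$.

*(b) As $n+r\to\infty$,*
$$g_{\rm GDP}(n,r)\ge(1-o(1))\,\frac{2z_\beta\,\mu}{\sqrt{2n\ln(n2^r)}}.$$

Both theorems are proved in Appendix B. The impostor is itself a post-processed composition of Gaussian queries. The bounds therefore hold even for an auditor who knows that the mechanism has this form.

### 3.2 From Fresh Canaries to a Fixed Hypercube

Take $K$ orthogonal canaries and identify a dataset with its inclusion vector $b\in\{0,1\}^K$. Suppose that we run the mechanism at every vertex of this cube. Each run is then one side of $K$ different neighboring pairs, and the other side of each pair is also run. Hence $n$ runs give order $n\log_2n$ tests, with no randomness and no group privacy.

For a larger cube, we sample vertices pairwise independently. The whole audit then uses only $2K$ random bits.

**Algorithm 1: Hypercube audit** (for $n\ge2$).

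1. Set $K=\min\{d,\max\{\lfloor\log_2n\rfloor,\lfloor r/2\rfloor\}\}$.
2. Choose inclusion vectors $b^{(1)},\dots,b^{(n')}$ as follows.
   - If $2^K\le n$, list each vertex of $\{0,1\}^K$ exactly $\lfloor n/2^K\rfloor$ times.
   - Otherwise set $n'=n$ and identify the cube with the field $\mathbb F_{2^K}$. Fix distinct $t_1,\dots,t_n$ in the field, read field elements $u,u'$ from the seed, and set $b^{(i)}=u+t_iu'$.
3. Set the parameters
$$\tau=\sigma^2\varepsilon+\tfrac12,\qquad p_0=\Phi(-\tau/\sigma),\qquad p_1=\Phi((1-\tau)/\sigma),\qquad B=2e^\varepsilon,$$
$$v=B^2\max\Big\{\frac1K,\frac4{n'\beta}\Big\},\qquad\Delta=8\sqrt{\frac v{n'\beta}},\qquad\kappa=\frac\Delta{4v}.$$
If $e^\varepsilon-\Delta/p_0\le1$, return $0$. Otherwise let $\varepsilon_*=\ln(e^\varepsilon-\Delta/p_0)$.
4. For each $i$, write $b=b^{(i)}$ and obtain an output $y$ on $D\cup\{e_k:b_k=1\}$. With $x_k=\mathbb I(y_k-q(D)_k>\tau)$, record
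$$X_i=\frac2K\sum_{k=1}^K\Big[b_k(x_k-p_1)-e^{\varepsilon_*}(1-b_k)(x_k-p_0)\Big].$$
5. Return $\varepsilon_*$ if $\frac1{n'}\sum_i(X_i-\kappa X_i^2)>-\Delta/2$. Otherwise return $0$.

The quadratic penalty plays the role of the second-order intervals of [4]. It protects against mechanisms that correlate the tests, and it needs only pairwise independence between runs.

**Proposition 6.** *Algorithm 1 is a valid $(n,r)$-audit. Its gap on the Gaussian mechanism is at most $\Delta/p_0=O(1/\sqrt{nK^\star}+1/n)$.*

### 3.3 From One Round to Two

Definition 2 fixes the datasets in advance, as in [4] and whenever the runs are launched in parallel. Theorem 5 needs this restriction, because an adaptive auditor can take its seed from the mechanism.

**Proposition 7.** *There is a valid deterministic audit that makes at most $n$ independent runs in two rounds and has gap $O(1/\sqrt{nd}+1/n)$ on the Gaussian mechanism. No valid audit achieves a smaller order, even with full adaptivity and unlimited randomness.*

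Propositions 6 and 7 are proved in Appendix C.

## 4 Sharp Constants: Auditing Gaussian DP

The constant in Theorem 5(b) cannot be improved. It is attained at both ends of the trade-off between runs and random bits.

**Theorem 8.** *For the Gaussian mechanism with fixed $\mu$ and $\beta$:*

*(a) If $n\to\infty$ and $d\ge n$, then* $\displaystyle g_{\rm GDP}(n,0)=(1+o(1))\frac{2z_\beta\,\mu}{\sqrt{2n\ln n}}$.

*(b) If $r\to\infty$ and $d\ge2^r$, then* $\displaystyle g_{\rm GDP}(1,r)=(1+o(1))\frac{2z_\beta\,\mu}{\sqrt{2r\ln2}}$.

The optimal designs are stars. Each of $N$ datasets repeats one canary until its signal is just below $\sqrt{2\ln N}$, the level at which the output would identify the dataset. Group privacy is exact for the Gaussian mechanism under GDP, so the repetition divides the estimation error by the number of copies. The proof is in Appendix D.

## 5 Conclusion

For non-adaptive audits of the Gaussian mechanism, the effective number of canaries is of order $r+\log n$ until the dimension or the $1/n$ term intervenes. Randomization is therefore necessary for the polynomial gains of [4], although far less of it is needed than that recipe uses.

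Several questions remain. Our constants for $(\varepsilon,\delta)$-DP are not optimized, and we do not determine their dependence on $\delta$. We do not know the exact GDP constant between the two cases of Theorem 8. Our impostor does not handle secret subsampling. It also enumerates the seeds, so pseudorandom canaries may do better if validity is required only against efficient mechanisms.

## References

[1] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[2] M. Jagielski, J. Ullman, A. Oprea. Auditing differentially private machine learning: How private is private SGD? NeurIPS, 2020.

[3] M. Nasr et al. Tight auditing of differentially private machine learning. arXiv:2302.07956.

[4] K. Pillutla, G. Andrew, P. Kairouz, H. B. McMahan, A. Oprea, S. Oh. Unleashing the power of randomization in auditing differentially private ML. arXiv:2305.18447.

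[5] J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.

[6] B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. ICML, 2018.

[7] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. arXiv:2305.08846.

[8] S. Mahloujifar, L. Melis, K. Chaudhuri. Auditing $f$-differential privacy in one run. arXiv:2410.22235.

[9] Z. Xiang, T. Wang, D. Wang. Privacy audit as bits transmission: (Im)possibilities for audit by one run. arXiv:2501.17750.

[10] A. Keinan, M. Shenfeld, K. Ligett. How well can differential privacy be audited in one run? arXiv:2503.07199.

[11] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. ICML, 2020.

[12] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315.

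[13] B. Kim, L. Varshney, D. Alabi. Optimal guarantees for auditing Rényi differentially private machine learning. arXiv:2605.21938.

[14] A. Agrawal, Y. Wei, J. Singh, M. Magdon-Ismail, V. Zikas. Let's ask Gauss: Improved one-run privacy auditing. arXiv:2606.12733.

[15] C. Canonne, F. Su, S. Vadhan. The randomness complexity of differential privacy. ITCS, 2025.

[16] T. Duncan. On the calculation of mutual information. SIAM J. Appl. Math., 1970.

[17] T. Kadota, M. Zakai, J. Ziv. Mutual information of the white Gaussian channel with and without feedback. IEEE Trans. Inf. Theory, 1971.

[18] B. Chor, O. Goldreich. On the power of two-point based sampling. J. Complexity, 1989.

[19] J. von Neumann. Various techniques used in connection with random digits. NBS Applied Mathematics Series 12, 1951.

[20] N. Carlini, C. Liu, Ú. Erlingsson, J. Kos, D. Song. The secret sharer. USENIX Security, 2019.

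# Appendix

## A Related Work

**Statistical limits of auditing.** The limitations in [9, 10] apply to audits that guess the membership of random canaries. Our lower bound allows any statistic and any dependence between canaries, and restricts only how the datasets are seeded. The minimax bounds of [13] concern estimating a divergence objective for one pair of distributions. The audit of [14] gains accuracy from a Gaussian model for the scores, which Definition 2 does not permit. The randomness used by the mechanism, as opposed to the auditor, is studied in [15].

**Sample amplification.** Simulating a less noisy Gaussian observation from a noisier one is the Gaussian case of sample amplification [11, 12]. Those works obtain relative gains of order $1/\sqrt d$ for arbitrary means and $1/\sqrt{s\log d}$ for $s$-sparse means. The idea of filling in missing information from an estimate appears in [12]. Theorem 4 treats arbitrary finite families and adaptive queries, and has the sharp constant. Its key identity (4) is the classical one behind the formula for mutual information in Gaussian channels, with and without feedback [16, 17].

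**Other ingredients.** The two elementary impostors in Appendix B.3 are not new: one is the amplifier of [11, 12], and the other follows the all-or-nothing example of [10]. Coordinate canaries with inclusion vectors come from [3, 7], and repeated canaries from [2]. We use two-point sampling [18] and von Neumann's extractor [19]. The test for Theorem 8(b) is a version of the rank-based exposure test of [20].

## B Lower Bounds

### B.1 Proof of Theorem 4

**Continuous time.** Represent a transcript by a continuous path $Y:[0,T]\to\mathbb R^d$ with $Y(0)=0$ and $y_t=\sigma(Y(t)-Y(t-1))$. For a dataset $D$ and a time $\theta\in[t-1,t)$, put
$$x_D(\theta)=q_t(D;y_{<t})/\sigma.$$
If $dY=x_D\,d\theta+dW$ for a standard Brownian motion $W$, then $(y_1,\dots,y_T)$ has the law of the transcript of $\mathcal A(D)$. Define
$$L_D(\theta)=\exp\Big(\int_0^\theta\langle x_D,dY\rangle-\frac12\int_0^\theta\|x_D\|^2\Big),$$
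$$\bar L=\sum_{D\in\mathcal S}\pi(D)L_D,\qquad\hat x=\sum_{D\in\mathcal S}\frac{\pi(D)L_D}{\bar L}\,x_D.$$
Each $x_D$ is constant within a step, so these are explicit functions of the path. Given the earlier steps, $\hat x(\theta)$ is a softmax average of finitely many fixed vectors. It is a bounded Lipschitz function of $(\theta,Y(\theta))$.

**The impostor.** On any input $D$, whether or not it lies in $\mathcal S$, step $t$ of $\mathcal M$ is as follows.

1. Compute $z_t=(1-\gamma)x_D(t-1)+\xi_t$ with $\xi_t\sim\mathcal N(0,I_d)$.
2. Draw an independent standard Brownian bridge $\Gamma_t$ on $[0,1]$. For $a\in[0,1]$, solve
$$Y(t-1+a)=Y(t-1)+az_t+\Gamma_t(a)+\gamma\int_{t-1}^{t-1+a}\hat x(\theta)\,d\theta.$$
3. Set $y_t=\sigma(Y(t)-Y(t-1))$.

The equation has a unique solution by the Lipschitz property. At the end, $\mathcal M$ applies the output function of $\mathcal A$.

The input enters only through the $z_t$. These are adaptive queries of sensitivity $(1-\gamma)/\sigma$ with unit Gaussian noise. Hence $\mathcal M$ is $(1-\gamma)\mu$-GDP.

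**The likelihood ratio.** Fix $D\in\mathcal S$ and put $u=x_D-\hat x$. The process $u$ is bounded, since $\mathcal S$ is finite and the queries have bounded sensitivity. Also, $a\mapsto a\xi_t+\Gamma_t(a)$ is a standard Brownian motion. So under $\mathcal M(D)$ the path has drift
$$(1-\gamma)x_D+\gamma\hat x=x_D-\gamma u.$$

From now on, let $P$ and $Q$ denote the laws of the paths. This is enough, because the outputs are functions of the paths. Under $P$, define
$$U_\theta=\int_0^\theta\langle u,dW\rangle,\qquad V_\theta=\int_0^\theta\|u\|^2.$$
Girsanov's theorem and uniqueness of the solution give, at the terminal time,
$$\frac{dQ}{dP}=\exp\big(-\gamma U-\gamma^2V/2\big).\tag{3}$$

We have $dL_{D'}=L_{D'}\langle x_{D'},dY\rangle$ for every $D'$, and therefore $d\bar L=\bar L\langle\hat x,dY\rangle$. By Itô's formula,
$$d\ln\frac{L_D}{\bar L}=\langle u,dY\rangle-\frac12\big(\|x_D\|^2-\|\hat x\|^2\big)d\theta=\langle u,dW\rangle+\frac12\|u\|^2d\theta.$$
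Since $\bar L\ge\pi(D)L_D$, at every time
$$U_\theta+\frac{V_\theta}2=\ln\frac{L_D(\theta)}{\bar L(\theta)}\le\ln\frac1{\pi(D)}.\tag{4}$$

For $n$ runs, concatenate the paths and accumulate $U$ and $V$. Then (3) still holds, and (4) gives $U_\theta+V_\theta/2\le h$ at all times.

**Proof of (1).** The terminal value $U$ has mean zero under $P$. Hence
$$\mathrm{KL}(P\|Q)=\gamma^2\,\mathbb E_P[V/2]=\gamma^2\,\mathbb E_P[U+V/2]\le\gamma^2h.$$

**Proof of (2).** Let $\theta_*$ be the first time at which $V_\theta=v$, or the terminal time if there is none. With an independent standard normal $\zeta$, set
$$S=U_{\theta_*}+\sqrt{v-V_{\theta_*}}\;\zeta.$$
For every real $a$, integrating out $\zeta$ and applying optional stopping gives $\mathbb E_Pe^{aS-a^2v/2}=1$. Thus $S\sim\mathcal N(0,v)$ under $P$.

Let $F$ be the event that the terminal value satisfies $V<v$. Outside $F$ we have $S=U_{\theta_*}\le h-v/2$, so
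$$P(F^c)\le\Phi\big((h-v/2)/\sqrt v\big).$$
On $F$, the time $\theta_*$ is terminal. Using (3) and integrating out $\zeta$,
$$Q(E)\ge Q(E\cap F)=\mathbb E_P\big[\mathbb I_{E\cap F}\,e^{-\gamma S-\gamma^2v/2}\big]\ge\Phi\big(\Phi^{-1}(P(E\cap F))-\gamma\sqrt v\big).$$
The last step is the Neyman–Pearson lemma: among events of a given $P$-probability, the expectation is smallest for an upper tail of $S$. Rearranging and adding $P(F^c)$ proves (2). ∎

### B.2 Proof of Theorem 5

We use the following observation. Suppose that some $(\varepsilon_0,\delta)$-DP mechanism gives the auditor a view within total variation less than $1-2\beta$ of its view under $\mathcal A$. Validity then implies $\mathbb P_{\mathcal A}(\hat\varepsilon>\varepsilon_0)<1-\beta$. So the gap is at least $\varepsilon-\varepsilon_0$.

Let $\varepsilon(\mu')$ be the least nonnegative value at which $\delta_{\mu'}$ is at most $\delta$. We have
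$$\partial_\mu\delta_\mu(\varepsilon)=\phi(\varepsilon/\mu-\mu/2)>0,\qquad\partial_\varepsilon\delta_\mu(\varepsilon)=-e^\varepsilon\Phi(-\varepsilon/\mu-\mu/2)\in[-1,0).$$
So $\varepsilon(\cdot)$ is nondecreasing and has a positive derivative at $\mu$. Consequently
$$\varepsilon-\varepsilon((1-\gamma)\mu)=\Omega(\gamma)\qquad\text{for }0<\gamma\le1/2.\tag{5}$$

Given an $(n,r)$-audit, let $\pi$ be uniform on the datasets it can submit. For every seed, Theorem 4 applies with $h=n\ln(n2^r)$.

**(a)** Take $\gamma=(1-2\beta)/\big(2\sqrt{n(1+r+\log_2n)}\big)$. By (1) and Pinsker's inequality, the total variation is at most $\gamma\sqrt{h/2}<1-2\beta$ for every seed. The observation and (5) give the bound.

**(b)** Here $h\to\infty$. Fix a small $\eta>0$ and take
$$v=2h(1+h^{-1/4}),\qquad\gamma=(2z_\beta-\eta)/\sqrt v.$$
The last term in (2) then tends to zero. The event $E=\{\hat\mu>(1-\gamma)\mu\}$ has probability at most $\beta$ under the impostor. Averaging (2) over seeds, by concavity of $\Psi$, gives
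$$\mathbb P_{\mathcal A}(E)\le\Phi(z_\beta-\eta)+o(1)<1-\beta$$
for large $h$. So the gap is at least $\gamma\mu$. Let $\eta\to0$. ∎

### B.3 The Lower Bound in Theorem 3

Given Theorem 5(a), it remains to prove the bounds $\Omega(1/\sqrt{nd})$ and $\Omega(1/n)$. The two impostors below are close to the Gaussian mechanism on every dataset. By the chain rule and by coupling, respectively, they also work against adaptive audits with unlimited randomness.

**More noise.** Use noise scale $\sigma/(1-\gamma)$ with $\gamma=(1-2\beta)/(2\sqrt{nd})$. The divergence per run is
$$\tfrac d2\big[(1-\gamma)^2-1-2\ln(1-\gamma)\big]\le2d\gamma^2.$$
The total variation is at most $\gamma\sqrt{nd}<1-2\beta$. By (5), the gap is $\Omega(1/\sqrt{nd})$.

**Rare silence.** Output $0$ with probability $a=(1-2\beta)/(2n)$, and otherwise run the Gaussian mechanism. The total variation is at most $na<1-2\beta$.

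Let $\varepsilon_0=\max\{0,\varepsilon-a\delta\}$. Since $|\partial_\varepsilon\delta_\mu|\le1$, we have
$$(1-a)\delta_\mu(\varepsilon_0)\le(1-a)(1+a)\delta\le\delta.$$
So this mechanism is $(\varepsilon_0,\delta)$-DP, and the gap is $\Omega(1/n)$. ∎

## C The Hypercube Audit

### C.1 A Test for Pairwise Independent Runs

**Lemma 9.** *Let $X_1,\dots,X_m\in[-B,B]$ be pairwise independent, not necessarily identically distributed. Let $v\ge4B^2/(m\beta)$, and put*
$$\Delta=8\sqrt{v/(m\beta)},\qquad\kappa=\Delta/(4v),\qquad S=\frac1m\sum_i(X_i-\kappa X_i^2).$$

*(a) If $\frac1m\sum_i\mathbb EX_i\le-\Delta$, then $\mathbb P(S>-\Delta/2)\le\beta$.*

*(b) If $\mathbb EX_i=0$ and $\mathbb EX_i^2\le v$ for all $i$, then $\mathbb P(S>-\Delta/2)\ge1-\beta$.*

*Proof.* Put $w=\frac1m\sum_i\mathbb EX_i^2$. The condition on $v$ gives $\kappa B\le1$. Hence $|X_i-\kappa X_i^2|\le2|X_i|$ and $\mathrm{Var}(S)\le4w/m$.

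In case (a), $w>0$ and $\mathbb ES\le-\Delta-\kappa w$. Chebyshev's inequality gives
$$\mathbb P(S>-\Delta/2)\le\frac{4w/m}{(\Delta/2+\kappa w)^2}\le\frac{4w/m}{2\Delta\kappa w}=\frac\beta8.$$

In case (b), $\mathbb ES\ge-\Delta/4$. Hence $\mathbb P(S\le-\Delta/2)\le64v/(m\Delta^2)=\beta$. ∎

### C.2 Proof of Proposition 6 and the Upper Bound in Theorem 3

For $n=1$, the output $\hat\varepsilon=0$ already gives the upper bound in Theorem 3. Assume $n\ge2$. Then $K\ge K^\star/6$ and $n'\ge n/2$, so $\Delta=O(1/\sqrt{nK^\star}+1/n)$.

**The design.** The second branch of Step 2 is used only when $K>\log_2n$. In that case $2K\le r$, and the field has enough distinct elements. The vectors $u+t_iu'$ are uniform and pairwise independent.

Runs are independent given the seed. So in both branches the $X_i$ are pairwise independent, and the average over $i$ of the law of $b^{(i)}$ is uniform on the cube. Also $|X_i|\le B$ and $p_1-e^\varepsilon p_0=\delta$.

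If Step 3 returns $0$, the audit is valid and its gap is $\varepsilon\le e^\varepsilon-1\le\Delta/p_0$. Assume from now on that it does not.

**Validity.** It suffices to show that an $(\varepsilon_*,\delta)$-DP mechanism passes the test with probability at most $\beta$. Let $b$ be uniform on the cube. Pairing the vertices that differ only in coordinate $k$ gives
$$\mathbb E[x_k\mid b_k=1]\le e^{\varepsilon_*}\,\mathbb E[x_k\mid b_k=0]+\delta.$$
Therefore
$$\frac1{n'}\sum_i\mathbb EX_i\le\delta-p_1+e^{\varepsilon_*}p_0=-(e^\varepsilon-e^{\varepsilon_*})p_0=-\Delta.$$
Lemma 9(a) applies.

**Accuracy.** Under the Gaussian mechanism and given $b$, the $x_k$ are independent with means $p_{b_k}$. Thus $\mathbb EX_i=0$ and $\mathbb EX_i^2\le B^2/K\le v$. By Lemma 9(b), the audit returns $\varepsilon_*$ with probability at least $1-\beta$. Finally,
$$\varepsilon-\varepsilon_*\le e^\varepsilon-e^{\varepsilon_*}=\Delta/p_0.\qquad∎$$

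### C.3 Proof of Proposition 7

We may assume $n\ge4$. In the first round, make $r=\lfloor n/4\rfloor$ pairs of runs on $D$. Compare the first coordinates of the two outputs in each pair, and return $0$ if there is a tie.

For any mechanism, the pairs are independent and each pair is exchangeable. Conditional on there being no tie, the comparisons are therefore $r$ independent uniform bits. Use them as the seed of Algorithm 1 with $\lceil n/2\rceil$ fresh runs. The resulting audit is valid.

The Gaussian mechanism almost surely produces no ties. Here $K^\star\ge\min\{d,n/4\}$, so the gap is $O(1/\sqrt{nd}+1/n)$. The matching lower bound is in Appendix B.3. ∎

## D Proof of Theorem 8

The lower bounds are Theorem 5(b). For the upper bounds, fix $\eta\in(0,1/2)$ and put $z=z_\beta+\eta$. For an integer $k$ chosen below, let $s=k\mu$, and let $D_j$ be $D$ together with $k$ copies of $e_j$. Define
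$$Z_j(y)=(y_j-q(D)_j)/\sigma.$$
Under the Gaussian mechanism, these scores are independent with unit variance. They are centered, except that $Z_j$ has mean $s$ on the dataset $D_j$.

Each audit returns either a fixed value $\mu_0$ or $0$. For validity, it is enough to bound the probability that a $\mu_0$-GDP mechanism passes.

### D.1 Deterministic Audits

**The audit.** Fix $w>0$, let $\xi\sim\mathcal N(0,1)$, and put
$$\rho=\mathbb P(|\xi|\le w),\qquad a=z\big(1+\sqrt{1+2\eta}\big)/\rho.$$
Choose
$$k=\Big\lfloor\frac{\sqrt{2(1-\eta)\ln n}}\mu\Big\rfloor,\quad n_0=\Big\lceil\frac n{\sqrt s}\Big\rceil,\quad N=n-n_0,\quad s_0=s-\frac a{\sqrt N},\quad\mu_0=\frac{s_0}k.$$
Run the mechanism once on each of $D_1,\dots,D_N$, and $n_0$ times on $D$.

With $\Lambda(t)=e^{s_0t-s_0^2/2}$, define
$$f(u)=\int_{s-w}^{s+w}\mathbb I(u>t)\,dt,\qquad F(u)=\int_{s-w}^{s+w}\Lambda(t)\,\mathbb I(u>t)\,dt.$$
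Then $\mathbb Ef(s+\xi)=w$. Put
$$\nu=\mathbb EF(\xi),\qquad\bar F(y)=\frac1N\sum_{j\le N}F(Z_j(y)),\qquad\mathcal E=\{y:\bar F(y)\le s^{-1/2}\}.$$

Record $X_j=f(Z_j)\mathbb I_{\mathcal E}$ from the run on $D_j$, and $X'_i=\bar F\,\mathbb I_{\mathcal E}$ from the $i$th run on $D$. Let $\bar X$ and $\bar X'$ be the two averages. Return $\mu_0$ if both
$$S:=\sqrt N\,(\bar X-w-\bar X'+\nu)\ge-z\qquad\text{and}\qquad\frac1N\sum_j(X_j-w)^2\le1+\eta.\tag{6}$$

**Validity.** Let $\mathcal M$ be $\mu_0$-GDP. The concave function $p\mapsto\Psi_{s_0}(p)-\Lambda(t)p$ is maximized at $p=\Phi(-t)$. By group privacy, every event $R$ satisfies
$$\mathbb P(\mathcal M(D_j)\in R)-\Lambda(t)\,\mathbb P(\mathcal M(D)\in R)\le\Phi(s_0-t)-\Lambda(t)\Phi(-t).$$
Take $R=\mathcal E\cap\{Z_j>t\}$, integrate over $t\in[s-w,s+w]$, and average over $j$. This gives
$$\mathbb E\bar X-\mathbb E\bar X'\le\mathbb Ef(s_0+\xi)-\nu.$$
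The derivative of $\theta\mapsto\mathbb Ef(s+\theta+\xi)$ is $\mathbb P(|\theta+\xi|\le w)$. Hence $\mathbb ES\le-a\rho+o(1)$, uniformly in $\mathcal M$.

Since $0\le X'_i\le s^{-1/2}$, the variance of $\sqrt N\bar X'$ is at most $N/(sn_0)\to0$.

Now consider any sequence of $\mu_0$-GDP mechanisms, one for each $n$. Passing to a subsequence, we may assume that one of two cases always holds.

- Suppose $\frac1N\sum_j\mathbb E(X_j-w)^2>1+2\eta$. The $X_j$ are bounded and independent, so by Chebyshev's inequality the second condition in (6) holds with probability $o(1)$.
- Otherwise, $\sqrt N\bar X$ has variance at most $1+2\eta$. Along a further subsequence this variance converges. By Lindeberg's theorem, $S-\mathbb ES$ then converges to a centered normal law, possibly degenerate, with variance at most $1+2\eta$. Since $a\rho-z=z\sqrt{1+2\eta}$, the first condition in (6) holds with probability at most $\Phi(-z)+o(1)$.

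As $\Phi(-z)<\beta$, the audit is valid for all sufficiently large $n$.

**Accuracy.** We have $F\le2we^{s^2/2+sw}\le n^{1-\eta+o(1)}$. So under the Gaussian mechanism, $\bar F$ is a sum of independent terms in $[0,b]$, with $b=n^{-\eta+o(1)}$. The inequality $\Phi(-t)\le\phi(t)/t$ gives
$$\nu=\int_{s-w}^{s+w}\Lambda(t)\Phi(-t)\,dt\le\frac1{s-w}.$$
In every run, $\mathbb E\bar F\le\nu+b\le s^{-1/2}/6$ for large $n$. The multiplicative Chernoff bound yields
$$\mathbb P(\mathcal E^c)\le2^{-s^{-1/2}/b}=o(1/n).$$
With probability $1-o(1)$, we may therefore drop all the indicators $\mathbb I_{\mathcal E}$.

After doing so, $\sqrt N(\bar X'-\nu)$ has mean zero and variance at most $Nb\nu/n_0\to0$. The variables $X_j-w$ are independent standard normals clipped to $[-w,w]$. They have mean zero and variance at most one. So (6) holds with probability at least $\Phi(z)-o(1)>1-\beta$.

The gap is
$$\mu-\mu_0=\frac{a\mu}{s\sqrt N}=(1+o(1))\frac{a\mu}{\sqrt{2(1-\eta)n\ln n}}.$$
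Letting $\eta\to0$ and $w\to\infty$ makes $a\to2z_\beta$. This proves (a).

### D.2 One-Run Audits

Put
$$N=2^r,\qquad k=\Big\lfloor\frac{\sqrt{2(1-\eta)\ln N}}\mu\Big\rfloor,\qquad t=s-z,\qquad\mu_0=\frac{t-z}k.$$
Use the seed to choose a uniform $J\in\{1,\dots,N\}$, and run the mechanism on $D_J$. Return $\mu_0$ if the output lies in $R_J$, where
$$R_j=\Big\{y:\ Z_j(y)>t\ \text{ and }\ \#\{i\le N:Z_i(y)>t\}\le2N\Phi(-t)\Big\}.$$

**Validity.** Every output lies in at most $2N\Phi(-t)$ of the sets $R_j$. Hence any mechanism satisfies
$$\frac1N\sum_j\mathbb P(\mathcal M(D)\in R_j)\le2\Phi(-t)=\Phi(-t+o(1)),$$
where the last step uses $t\to\infty$. By group privacy and concavity, a $\mu_0$-GDP mechanism passes with probability at most
$$\Psi_{t-z}\big(2\Phi(-t)\big)=\Phi(-z+o(1))<\beta$$
for large $r$.

**Accuracy.** Under the Gaussian mechanism, $\mathbb P(Z_J>t)=\Phi(z)>1-\beta$. The number of other scores above $t$ is binomial with parameters $N-1$ and $\Phi(-t)$. Since $N\Phi(-t)=N^{\eta-o(1)}\to\infty$, the counting condition holds with probability $1-o(1)$. The gap is
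$$\mu-\mu_0=\frac{2z\mu}s=(1+o(1))\frac{2z\mu}{\sqrt{2(1-\eta)\,r\ln2}}.$$
Letting $\eta\to0$ proves (b). ∎
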